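\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Sharp Limits for Change-Point Localization in High-Dimensional Transformed Factor Models under Strong Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately a structural change can be located from $T$ observations of a $p$-dimensional transformed factor model. Jia, Hu and Gao (2026) obtained consistency of the break fraction for $p=o(T^{1/2})$, assuming polynomial $\alpha$-mixing and $2\xi>4$ moments for each coordinate. In that setting we show that the minimax probability of missing the change point by at least $h$ is of order $\exp(-h/\nu)+h^{-\xi/(\xi-2)}$, up to constants in the exponent. Here $\nu=p^2/(\kappa_1\Delta)^2$, $\kappa_1$ is a lower bound on the covariance eigenvalues, and $\Delta$ is the standardized size of the change. The optimal error is therefore of order $\nu$, and no estimator can pass the barrier $p\asymp T^{1/2}$. We then show that the barrier disappears when the moment bound holds in every direction. Under the same mixing condition, an affine-invariant estimator has error $O_p(1)$ whenever $p\log^5T=o(T)$, while consistency is impossible for $p\ge2T$. Neither of our estimators uses the numbers of factors.
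\end{abstract}

\section{Introduction}

Factor models describe the dynamics of a large panel of time series through a few latent processes. In the transformed factor model of \citet{GT}, which goes back to \citet{TT}, a nonsingular linear map splits the observations into serially dependent factors and white noise. The map may change during the sampling period, and the date $k_0$ of the change must then be estimated.

For pervasive factors and weakly dependent errors, \citet{BHS} and \citet{DBH} obtained stochastically bounded dating errors, and \citet{GM} proved consistency under much more general errors. For white noise with strong cross-sectional dependence, \citet{LZ} bounded the probability of an error larger than $\epsilon T$ by $Cp^{\delta}/(\epsilon T^{1/2})$, where $\delta=1$ corresponds to loadings of bounded norm. The closest work is \citet{JHG}, who treat the transformed factor model itself under polynomial $\alpha$-mixing and coordinatewise moments of order $2\xi>4$. Given the numbers of factors, their Theorem~1 states that a canonical-correlation estimator satisfies
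\begin{equation}\label{old}
\PP\{\wh k\ge k_0+\epsilon T\}\le C(\epsilon^{-2}\kappa_1^{-2}\kappa_2+\epsilon^{-1}\kappa_1^{-4}\kappa_2^3)\,pT^{-1/2},
\end{equation}
and likewise for the left tail. Here $[\kappa_1,\kappa_2]$ contains the covariance eigenvalues. For $\kappa_1\asymp\kappa_2\asymp1$, this requires $p=o(T^{1/2})$ and gives an error of order $p^{1/2}T^{3/4}$.

Sharper results are known under stronger distributional assumptions. For independent sub-Gaussian vectors, \citet{WYR} locate a covariance change of fixed size to within $O(\log T)$ when $p\log T$ is a small multiple of $T$. \citet{Luo} give minimax localization rates for changes in general moments under sub-Gaussian tails, and \citet{EKR} study low-rank vector autoregressions. These results do not tell us how much of the loss in \eqref{old} is forced by its weak assumptions.

We make three contributions. First, under the assumptions of \citet{JHG} we construct an estimator with
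\begin{equation}\label{new}
\PP\{|\wh k-k_0|\ge h\}\le C\{e^{-ch/\nu}+h^{-\xi/(\xi-2)}\},\qquad \nu=p^2/(\kappa_1\Delta)^2,
\end{equation}
for all $p$ and all $1\le h\le T$, where $\Delta$ measures the change. For $\kappa_1\asymp\kappa_2\asymp1$, the error falls from $p^{1/2}T^{3/4}$ to $p^2$. Second, we prove that both terms of \eqref{new} are unavoidable. Thus the quadratic dependence on the dimension, which has no counterpart in \citet{WYR}, belongs to the problem. Third, when the moment bound holds in every direction, we obtain error $O_p(1)$ for $p\log^5T=o(T)$ without strengthening the mixing condition.

The third result faces two obstacles. Strong mixing provides no dimension-free coupling with independent blocks. It also separates only the past from the future, whereas a contrast between the regimes must be learned on both sides of the observations to which it is applied. For a related reason, \citet{LCWY} assume a stronger, interlaced mixing condition in their test for a change in mean. We overcome both obstacles by writing the contrast as a product of matrices learned on successively more remote segments. The factors can then be decoupled one at a time, each across a single cut of the time axis.

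Several ingredients are borrowed. Voting over blocks is the median-of-means principle \citep{NY}, studied under strong mixing by \citet{LT}. Change-point searches with logarithmically many comparisons appear in \citet{Kov}, and reference samples at the two ends in \citet{LZ}. Learning a contrast on separate data follows \citet{WYR}. We also use power iteration with fresh samples \citep{HP}, harmonic means of sample covariance matrices \citep{LLL}, and the trace-exponential argument of \citet{AW} and \citet{TRW}. Markov chains with rare long excursions are classical extremal examples for mixing inequalities \citep{DMR}.

Section~\ref{s2} describes the model and the estimators, Section~\ref{s3} states the results, and Section~\ref{s4} lists what remains open. All proofs are in the Appendix.

As to notation, $\|H\|_2$, $\|H\|_F$ and $\|H\|_{(s)}$ are the operator, Frobenius and Schatten-$s$ norms of a matrix, and $\preceq$ is the positive semidefinite order. We write $\|\cdot\|_{L^s}$ for the $L^s$ norm of a random variable and $\ind_E$ for an indicator. Time intervals consist of integers.

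\section{Methodology}\label{s2}

\subsection{Model framework}

We observe $y_1,\dots,y_T\in\mathbb R^p$, where
\begin{equation}\label{model}
y_t=\wt L^{(i)}\eta_t^{(i)}=\wt L_1^{(i)}f_t^{(i)}+\wt L_2^{(i)}\varepsilon_t^{(i)},\qquad
i=\begin{cases}1,&t\le k_0,\\2,&t>k_0.\end{cases}
\end{equation}
The $p\times p$ matrices $\wt L^{(i)}=(\wt L_1^{(i)},\wt L_2^{(i)})$ are nonsingular. The vector $\eta_t^{(i)}$ has mean zero and covariance $I_p$. It stacks a stationary vector autoregression $f_t^{(i)}\in\mathbb R^{r_i}$ and a serially uncorrelated process $\varepsilon_t^{(i)}$ independent of it. For fixed $0<\gamma_1<\gamma_2<1$, the change point satisfies
\[
k_-:=\lfloor\gamma_1T\rfloor\le k_0\le\lfloor\gamma_2T\rfloor=:k_+.
\]
Put $\Sigma_{y,i}=\wt L^{(i)}\wt L^{(i)\top}$. The standardized loading matrix $L^{(i)}=(L_1^{(i)},L_2^{(i)})=\Sigma_{y,i}^{-1/2}\wt L^{(i)}$ is orthogonal.

Fix a lag order $m\ge1$, let $q=(m+1)p$, and define
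\[
x_t=(y_t^\top,\dots,y_{t-m}^\top)^\top,\qquad X_t=x_tx_t^\top+I_{m+1}\otimes y_ty_t^\top .
\]
Let $\Sigma_i=\E X_t$ when $t-m,\dots,t$ all lie in regime $i$. The second term of $X_t$ acts as a ridge, since
\begin{equation}\label{ridge}
D_i\preceq\Sigma_i\preceq(m+2)D_i,\qquad D_i=I_{m+1}\otimes\Sigma_{y,i}.
\end{equation}
We measure the change by
\[
\Delta=\min(1,\|R\|_2),\qquad R=\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I_q,
\]
and assume $\Delta>0$. A nonsingular linear transformation of the data leaves $\Delta$ unchanged.

\subsection{Estimation of the change point}\label{search}

The search uses a summary $\varphi(B)$ of each time interval $B$, and a distance $d$ between summaries. Two choices are given in Section~\ref{summ}. Let $\gamma=\min(\gamma_1,1-\gamma_2)$, and let $\ell_0$ be the largest power of two not exceeding $\gamma T/8$. Choose a block length $b\ge2m$ that is a power of two. If $b>\ell_0$, return $k_-$. Otherwise the \emph{levels} are $\ell=\ell_0,\ell_0/2,\dots,b$, and the \emph{cells} at level $\ell$ are the intervals $(j\ell,(j+1)\ell]$, $j\in\mathbb Z$.

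A cell contained in $(-\infty,k_-]$ has label 1, and a cell contained in $(k_+,\infty)$ has label 2. Any other cell is cut into consecutive blocks $B_j$ of length $b$. The reference intervals $(k_--\ell,k_-]$ and $(k_+,k_++\ell]$ are cut in the same way into blocks $B_j^{(1)}$ and $B_j^{(2)}$. The cell receives label 1 if
\[
d\{\varphi(B_j),\varphi(B_j^{(1)})\}<d\{\varphi(B_j),\varphi(B_j^{(2)})\}
\]
for more than half of the indices $j$, and label 2 otherwise.

Let $k^{(\ell_0)}$ be $\ell_0$ times the number of cells at level $\ell_0$ that lie in $(0,\infty)$ and have label 1. For $\ell=\ell_0/2,\dots,b$, set
\begin{equation}\label{update}
k^{(\ell)}=k^{(2\ell)}+(n_\ell-2)\ell,
\end{equation}
where $n_\ell$ counts the labels 1 among the four cells of length $\ell$ in $(k^{(2\ell)}-2\ell,k^{(2\ell)}+2\ell]$. The estimator is $\wh k=k^{(b)}$. Every block used lies in the \emph{core} $(k_--\ell_0,k_++\ell_0]$.

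The \emph{one-vote version} needs no choice of block length. It treats each cell and each reference interval as a single block, and its last level $b$ is the smallest power of two that is at least $2m$.

\subsection{Two block summaries}\label{summ}

For an interval $B$ with $|B|\ge2m$, let
\[
S(B)=\frac1{|B|-m}\sum_{t:\,[t-m,t]\subset B}X_t .
\]
The \emph{matrix estimator} $\wh k_{\rm M}$ uses $\varphi(B)=S(B)$ and the metric $d(A,A')=\|\log(A^{-1/2}A'A^{-1/2})\|_2$ of \citet{Th}. We set $d=\infty$ if either argument is singular.

The second summary is a scalar. Let $n=\lceil4\log q\rceil$. Given an interval $J$, cut its first $2n\lfloor|J|/(2n)\rfloor$ points into $2n$ equal intervals, and call the odd-numbered ones the $n$ \emph{pieces} of $J$. Let $J_{11},\dots,J_{1n}$ be the pieces of the first $\lfloor\gamma T/2\rfloor$ time points, and $J_{21},\dots,J_{2n}$ those of the last $\lfloor\gamma T/2\rfloor$. Both families are numbered outward from the core. Define
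\[
G_{ij}=\Big\{\frac1n\sum_{B\text{ a piece of }J_{ij}}S(B)^{-1}\Big\}^{-1},\qquad F_j=G_{2j}G_{1j}^{-1}-I_q,
\]
\begin{equation}\label{filter}
\wh A=(F_{n-1}\cdots F_1)^\top G_{1n}^{-1}F_n(F_{n-1}\cdots F_1).
\end{equation}
The \emph{power estimator} $\wh k_{\rm P}$ uses $\varphi(B)=\tr\{\wh AS(B)\}$ and $d(x,x')=|x-x'|$. It returns $k_-$ if $\wh A$ is undefined. In coordinates where $\Sigma_1=I_q$, the population version of $\wh A$ is $R^{2n-1}$, which emphasizes the directions of largest change. Both estimators are invariant under nonsingular linear transformations of $y_t$.

\section{Theoretical Properties}\label{s3}

Let $\alpha(k)$ be the supremum of $|\PP(E\cap E')-\PP(E)\PP(E')|$ over all $t$, all $E\in\sigma(y_s:s\le t)$ and all $E'\in\sigma(y_s:s\ge t+k)$. Fix $\xi>2$ and put
\[
a=\xi/(\xi-2)>1 .
\]

\begin{assumption}\label{a1}
$\sum_{k\ge1}\alpha(k)^{1-2/\xi}\le\bar\alpha$.
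\end{assumption}

\begin{assumption}\label{a2}
$\E|y_{jt}|^{2\xi}\le\bar c$ for all $j$ and $t$, and $\Sigma_{y,i}\succeq\kappa_1I_p$ for $i=1,2$.
\end{assumption}

\begin{assumption}\label{a3}
For $i=1,2$, we have $\kappa_1I_p\preceq\Sigma_{y,i}\preceq\kappa_2I_p$, and the cross-covariance matrix of $f_t^{(i)}$ and the stacked vector $(\eta_{t-1}^{(i)},\dots,\eta_{t-m}^{(i)})$ has $r_i$ singular values at least $c_1>0$. With $\Pi_i=L_1^{(i)}L_1^{(i)\top}$,
\[
1-\tr(\Pi_1\Pi_2)/\min(r_1,r_2)\ge\delta_0^2>0 .
\]
\end{assumption}

These conditions follow from Assumptions 1--6 of \citet{JHG}. Note that Assumption~\ref{a2} forces $\kappa_1\le\bar c^{1/\xi}$. Below, the positive constants $c,C,C_0$ depend only on $m,\xi,\bar\alpha,\bar c,\gamma_1,\gamma_2$, and $T$ exceeds such a constant. All other parameters may vary with $T$. Assumption~\ref{a3} is needed only to bound $\Delta$ from below.

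\begin{proposition}\label{prop}
Under Assumption~\ref{a3}, $\Delta\ge c\,c_1\delta_0/\log(e\kappa_2/\kappa_1)$. The logarithm can be omitted if $\Sigma_{y,1}=\Sigma_{y,2}$.
\end{proposition}

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and put $\nu=p^2/(\kappa_1\Delta)^2$. If $b\ge C_0\nu$, then
\[
\PP\{|\wh k_{\rm M}-k_0|\ge h\}\le C(e^{-ch/b}+h^{-a}),\qquad1\le h\le T.
\]
For the one-vote version, the same probability is at most $C\nu/h$.
\end{theorem}

\begin{remark}
Fix $c_1$ and $\delta_0$, and take $h=\epsilon T$. By Proposition~\ref{prop}, the one-vote version satisfies
\[
\PP\{|\wh k_{\rm M}-k_0|\ge\epsilon T\}\lesssim\frac{p^2\log^2(e\kappa_2/\kappa_1)}{\kappa_1^2\,\epsilon T}
\le\epsilon^3\big(\epsilon^{-2}\kappa_1^{-2}\kappa_2\,pT^{-1/2}\big)^2 .
\]
This is at most $\epsilon^3$ times the square of \eqref{old}, up to a constant. The dependence on $\kappa_2$ is only logarithmic. The factor numbers need not be known or bounded, and the canonical correlations need not be distinct.
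\end{remark}

Let $\mathcal P(\kappa,\delta)$ be the set of models \eqref{model} that satisfy Assumptions~\ref{a1} and~\ref{a2} with $\kappa_1=\kappa$ and have $\Delta\ge\delta$. The infima below are over all estimators.

\begin{theorem}\label{t2}
Suppose that $\bar\alpha$ and $\bar c$ exceed a constant depending only on $\xi$. For all $p\ge2$, all $\kappa,\delta\in(0,1]$ and all integers $1\le h\le(k_+-k_-)/2$,
\[
\inf_{\wh k}\sup_{\mathcal P(\kappa,\delta)}\PP\{|\wh k-k_0|\ge h\}\ge\frac1{60}\Big\{\exp\Big(-\frac{2h\kappa^2\delta^2}{p^2}\Big)+h^{-a}\Big\}.
\]
The bound already holds for models with one Gaussian AR(1) factor in each regime that satisfy Assumption~\ref{a3} with $\kappa_2=2\kappa$, $c_1=\delta/8$ and $\delta_0=1$.
\end{theorem}

\begin{remark}
With $b\asymp p^2/(\kappa\delta)^2$, Theorems~\ref{t1} and~\ref{t2} agree for every such $h$, apart from multiplicative constants and the constant in the exponent. In particular, $k_0/T$ can be estimated consistently, uniformly over $\mathcal P(\kappa,\delta)$, if and only if $p/(\kappa\delta)=o(T^{1/2})$.
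\end{remark}

In the least favorable models, one noise component behaves exactly like a factor except during rare bursts, which cancel its autocorrelations. A burst is spread over many coordinates, so coordinatewise moments restrict it only weakly. This suggests the following replacement for Assumption~\ref{a2}.

\begin{assumption}\label{a4}
$\|u^\top\eta_t^{(i)}\|_{L^{2\xi}}^2\le\sigma$ for all unit vectors $u$, all $t$ and $i=1,2$.
\end{assumption}

Necessarily $\sigma\ge1$. The assumption holds with bounded $\sigma$ for Gaussian models, and also when the components of $\eta_t^{(i)}$ are independent with bounded moments of order $2\xi$. It does not restrict the loading matrices.

\begin{theorem}\label{t3}
Let Assumptions~\ref{a1} and~\ref{a4} hold, and put $\omega=\sigma\Delta^{-2}(p\log^5T/T)^{1/2}$. If $b\ge C_0\sigma^2/\Delta^2$, then
\[
\PP\{|\wh k_{\rm P}-k_0|\ge h\}\le C(e^{-ch/b}+h^{-a}+\omega),\qquad1\le h\le T.
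\]
For the one-vote version, the same probability is at most $C\{\sigma^2/(\Delta^2h)+\omega\}$. In particular, that version satisfies $\wh k_{\rm P}-k_0=O_p(1)$ if $\sigma/\Delta=O(1)$ and $p\log^5T=o(T)$.
\end{theorem}

Let $\mathcal Q(\sigma,\delta)$ be the set of models that satisfy Assumptions~\ref{a1} and~\ref{a4} and have $\Delta\ge\delta$.

\begin{theorem}\label{t4}
Suppose that $\bar\alpha$ and $\sigma$ exceed a constant depending only on $\xi$. For $p,\delta,h$ as in Theorem~\ref{t2},
\[
\inf_{\wh k}\sup_{\mathcal Q(\sigma,\delta)}\PP\{|\wh k-k_0|\ge h\}\ge\frac1{60}\big(e^{-Ch\delta^2/\sigma^2}+h^{-a}\big).
\]
If $p\ge2T$ and $\delta\le c$, the left side is at least $1/4$ for every such $h$.
\end{theorem}

Thus the tail in Theorem~\ref{t3} is optimal up to the remainder $\omega$. For fixed $\sigma$ and $\Delta$, its range of dimensions is optimal up to the logarithmic factor.

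\section{Conclusion}\label{s4}

Under strong mixing and coordinatewise moments, the optimal error in dating a change in a transformed factor model is of order $p^2/(\kappa_1\Delta)^2$, and the whole minimax tail is determined up to constants. Directional moments give bounded error in nearly linear dimension.

Three questions remain. We do not know whether the factor $\log^5T$ can be removed under strong mixing alone. The optimal rates need no choice of block length, but the optimal tails do, and a data-driven choice would be useful. Finally, the constants have not been optimized, and the numerical performance of the estimators is not examined here.

\section*{Appendix: Mathematical Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

An interval is \emph{pure} if it lies in one regime. Since $\alpha(k)$ is nonincreasing, Assumption~\ref{a1} gives $\alpha(k)\le Ck^{-a}$. We use two covariance inequalities for variables $U,V$ whose $\sigma$-fields have strong mixing coefficient at most $\alpha$. For real variables, $|\Cov(U,V)|\le C\alpha^{1-2/\xi}\|U\|_{L^\xi}\|V\|_{L^\xi}$ \citep{Dav}. For variables in a separable Hilbert space with $\|U\|\le M_1$ and $\|V\|\le M_2$ almost surely,
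\begin{equation}\label{hilbert}
|\E\langle U,V\rangle-\langle\E U,\E V\rangle|\le C\alpha M_1M_2,
\end{equation}
where $C$ is absolute \citep{DP}. The first inequality shows that, if $w_t$ is a real function of $y_{t-m},\dots,y_t$, then for every interval $I$,
\begin{equation}\label{var}
\operatorname{Var}\Big(\frac1{|I|}\sum_{t\in I}w_t\Big)\le\frac C{|I|}\max_{t\in I}\|w_t\|_{L^\xi}^2 .
\end{equation}

\begin{lemma}\label{vote}
Let $K$ be a power of two. Let $E_1,\dots,E_K$ be events determined by the observations in $K$ consecutive blocks of length $b$, one event for each block, with $\PP(E_j)\le1/100$. Under Assumption~\ref{a1},
\[
\PP\Big\{\sum_{j}\ind_{E_j}\ge K/12\Big\}\le C\{e^{-cK}+(Kb)^{-a}\}.
\]
\end{lemma}

\begin{proof}
We may assume $K\ge128$. Divide the events into 64 consecutive groups of size $K'=K/64$, and first consider one group. Let $N$ be the largest power of two not exceeding $\min\{K'/2,(K'b)^{1/2}\}$. Split the group into residue classes modulo $K'/N$. Each class has $N$ events $E_1',\dots,E_N'$, whose blocks are separated by at least $K'b/(2N)\ge(K'b)^{1/2}/2$ time points.

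Let $\pi_j$ be the conditional probability of $E_j'$ given the indicators of $E_1',\dots,E_{j-1}'$. Applying the definition of $\alpha$ to the event $\{\pi_j>\PP(E_j')\}$ gives $\E|\pi_j-\PP(E_j')|\le C(K'b)^{-a/2}$. The frequency $Y$ of the events in the class is at most $1/100+M+D$, where
\[
M=\frac1N\sum_j(\ind_{E_j'}-\pi_j),\qquad D=\frac1N\sum_j|\pi_j-\PP(E_j')|.
\]
Hence $(Y-1/48)_+\le D+\ind_{\{M>1/100\}}$, and Azuma's inequality gives $\PP(M>1/100)\le e^{-cN}$. Average over the classes, using convexity of the positive part, and apply Markov's inequality. The probability that the group has frequency at least $1/24$ is then at most
\[
C\{e^{-cN}+(K'b)^{-a/2}\}\le C\{e^{-cK}+(Kb)^{-a/2}\}=:\beta .
\]
If the overall frequency is at least $1/12$, at least three groups have frequency at least $1/24$, because $2/64+1/24<1/12$. Two of these are not adjacent. The required probability is therefore at most $64^2\{\beta^2+\alpha(K'b)\}$.
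\end{proof}

\begin{lemma}\label{bisect}
Let $\theta_1,\theta_2$ be summaries with $0<d(\theta_1,\theta_2)<\infty$. Call a block $B$ in regime $i$ \emph{accurate} if $d\{\varphi(B),\theta_i\}<d(\theta_1,\theta_2)/4$. Let $\Omega$ be an event. Suppose that, for every level $\ell$ and every pure interval of length $\ell$ in the core, the probability that $\Omega$ occurs and at least one sixth of the blocks of the interval are inaccurate is at most $e(\ell)$. If $b\le\ell_0$ and $3b\le h\le T$, either version of the search satisfies
\[
\PP\{|\wh k-k_0|\ge h\}\le\PP(\Omega^c)+C\sum_{\text{levels }\ell\ge ch}e(\ell).
\]
\end{lemma}

\begin{proof}
Consider a pure cell. If $B_j$, $B_j^{(1)}$ and $B_j^{(2)}$ are accurate, the $j$th comparison is correct by the triangle inequality. So the probability that $\Omega$ occurs and the cell is mislabeled is at most $3e(\ell)$.

Let $\ell_h$ be the largest level not exceeding $h/3$. Then $\ell_h\ge ch$. Suppose that all pure cells at level $\ell_0$ are labeled correctly, and that so are all pure cells in $(k_0-4\ell,k_0+4\ell]$ at each level $\ell\ge\ell_h$. At most $C$ cells per level that require a vote are involved. We have $|k^{(\ell_0)}-k_0|<\ell_0$. If $|k^{(2\ell)}-k_0|<2\ell$, the four cells in \eqref{update} lie in $(k_0-4\ell,k_0+4\ell]$, and at most one is impure. Thus $k^{(\ell)}$ equals $\ell\lfloor k_0/\ell\rfloor$ or $\ell\lceil k_0/\ell\rceil$. By induction, $|k^{(\ell_h)}-k_0|<\ell_h$. The remaining updates move the estimate by at most $2(\ell_h/2+\ell_h/4+\cdots)\le2\ell_h$. Hence $|\wh k-k_0|<h$, and a union bound completes the proof.
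\end{proof}

The next two lemmas prepare for Theorem~\ref{t3}. For a matrix $S$ computed within regime $i$, write $\bar S=\Sigma_i^{-1/2}S\Sigma_i^{-1/2}$. Given a unit vector $u$, split $D_i^{1/2}\Sigma_i^{-1/2}u$ into $u_0,\dots,u_m\in\mathbb R^p$. By \eqref{ridge}, $\sum_l\|u_l\|^2\le1$. Also
\[
u^\top\bar X_tu=\Big(\sum_{l=0}^mu_l^\top L^{(i)}\eta_{t-l}^{(i)}\Big)^2+\sum_{l=0}^m\big(u_l^\top L^{(i)}\eta_t^{(i)}\big)^2 .
\]
Under Assumption~\ref{a4}, this has $L^\xi$ norm at most $(m+2)\sigma$. Since $\bar X_t\succeq0$, the same holds for $u^\top\bar X_tu'$ with unit $u,u'$. Therefore \eqref{var} gives, for pure $B$ and $W(B)=\bar S(B)-I$,
\begin{equation}\label{weak}
\E\{u^\top W(B)u'\}^2\le\frac{C\sigma^2}{|B|},\qquad \E\,W(B)^2\preceq\frac{C\sigma^2q}{|B|}\,I .
\end{equation}
The second bound follows from the first by summing over an orthonormal basis of vectors $u'$.

\begin{lemma}\label{harm}
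Let Assumptions~\ref{a1} and~\ref{a4} hold, with $p\le T$. There is an event $\Omega_{ij}$, determined by the observations in $J_{ij}$, such that $\PP(\Omega_{ij}^c)\le C\sigma^2qn^4/T$, $I/32\preceq\bar G_{ij}\preceq4I$ on $\Omega_{ij}$, and
\[
\E\{(\bar G_{ij}^{\pm1}-I)^2\ind_{\Omega_{ij}}\}\preceq C\sigma^2qn^2T^{-1}I .
\]
\end{lemma}

\begin{proof}
Let $B_1,\dots,B_n$ be the pieces of a pure interval, each of length $g\ge2m$. Let $Y_l$ be the spectral projection of $\bar S(B_l)$ for the eigenvalues outside $[1/2,2]$. Then $Y_l\preceq4W(B_l)^2$. Put $H_l=\exp(Y_1+\dots+Y_l)$, with $H_0=I$, and $P_l=H_l/\tr H_l$. The Golden--Thompson inequality $\tr e^{A+A'}\le\tr(e^Ae^{A'})$ and the bound $e^{Y_l}\preceq I+2Y_l$ give $\tr H_l\le\{1+2\tr(P_{l-1}Y_l)\}\tr H_{l-1}$. Consequently
\[
\Big\|\sum_lY_l\Big\|_2\le\log q+2\sum_l\tr(P_{l-1}Y_l).
\]
Since $\|P_{l-1}\|_F\le1$ and $\|Y_l\|_F\le q^{1/2}$, \eqref{hilbert} and \eqref{weak} yield
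\[
\E\tr(P_{l-1}Y_l)\le C\sigma^2q/g+Cq^{1/2}\alpha(g)\le C\sigma^2q/g .
\]
As $\log q\le n/4$, Markov's inequality shows that $n^{-1}\sum_lY_l\preceq I/2$ with probability at least $1-C\sigma^2q/g$. Both $\bar S(B_l)$ and its inverse, when it exists, dominate $(I-Y_l)/2$. Hence, with that probability,
\begin{equation}\label{two}
\frac1n\sum_l\bar S(B_l)\succeq\frac I4,\qquad\text{and}\qquad\frac1n\sum_l\bar S(B_l)^{-1}\succeq\frac I4\ \text{ if the inverses exist}.
\end{equation}

A piece $B$ of $J_{ij}$ has length of order $T/n^2$. Its own pieces have length of order $T/n^3$, which exceeds $2m$ because $n\le C\log T$. Since $X_t\succeq0$, the matrix $\bar S(B)$ dominates one eighth of the average of $\bar S$ over the pieces of $B$. By the first part of \eqref{two}, $\bar S(B)\succeq I/32$ for all $n$ pieces $B$, except with probability $C\sigma^2qn^4/T$. Let $\Omega_{ij}$ be the event that this holds and that $\bar G_{ij}\preceq4I$. The second part of \eqref{two}, applied to $J_{ij}$, gives the stated probability.

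On $\Omega_{ij}$ we have $\bar G_{ij}\succeq I/32$. Operator convexity of the square gives
\[
(\bar G_{ij}^{-1}-I)^2\preceq\frac1n\sum_B\{\bar S(B)^{-1}-I\}^2\preceq\frac{32^2}n\sum_BW(B)^2,
\]
and $(\bar G_{ij}-I)^2\preceq16(\bar G_{ij}^{-1}-I)^2$. Now apply \eqref{weak}.
\end{proof}

For a random $q\times q$ matrix $Z$ and $1\le s\le\infty$, define
\[
N_s(Z)=\|\E ZZ^\top\|_{(s)}^{1/2}=\sup_{H\succeq0,\ \|H\|_{(s^*)}\le1}\{\E\tr(Z^\top HZ)\}^{1/2},\qquad\frac1s+\frac1{s^*}=1 .
\]
The second expression shows that $N_s$ obeys the triangle inequality and does not increase when $Z$ is multiplied by an indicator. Also $N_1(Z)^2=\E\|Z\|_F^2$. If $1/s'=1/s+1/n\le1$, H\"older's inequality for Schatten norms gives
\begin{equation}\label{holder}
N_{s'}(RZ)\le\|R\|_{(2n)}N_s(Z),\qquad N_{s'}(Z)\le q^{1/(2n)}N_s(Z)\le2N_s(Z).
\end{equation}

\begin{lemma}\label{dec}
Let $U$ be a random symmetric matrix with $\|U\|_2\le\beta$ and $\E U^2\preceq\beta^2vI$, where $v>0$. Let $Z$ be square integrable, and let the strong mixing coefficient between $U$ and $Z$ be at most $\alpha_*>0$. There is an event $E$, determined by $Z$, with $\PP(E^c)\le q\alpha_*/v$ and
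\[
N_s(UZ\ind_E)\le C\beta v^{1/2}N_s(Z),\qquad1\le s\le\infty .
\]
\end{lemma}

\begin{proof}
Let $\Psi=\E ZZ^\top$, $M=v\tr\Psi/(q\alpha_*)$ and $E=\{\|Z\|_F^2\le M\}$. Markov's inequality bounds $\PP(E^c)$. Take $H\succeq0$ with $\|H\|_{(s^*)}\le1$. Applying \eqref{hilbert} to $UHU$ and $ZZ^\top\ind_E$ gives
\[
\E\tr(UHU\,ZZ^\top\ind_E)\le\tr\{\E(UHU)\Psi\}+C\alpha_*\beta^2\|H\|_FM .
\]
Now $\|H\|_F\le\tr H\le q^{1/s}$ and $\tr\Psi\le q^{1-1/s}\|\Psi\|_{(s)}$. So the last term is at most $C\beta^2v\|\Psi\|_{(s)}$.

Let $(h_j,u_j)$ and $(\psi_l,u_l')$ be the eigenpairs of $H$ and $\Psi$. The first term equals $\sum_{j,l}w_{jl}h_j\psi_l$, where $w_{jl}=\E(u_j^\top Uu_l')^2$. Every row sum and column sum of $(w_{jl})$ is at most $\beta^2v$. H\"older's inequality with weights $w_{jl}$ bounds this term by $\beta^2v\|\Psi\|_{(s)}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop}}]
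Let $K_i$ be the upper right $p\times mp$ block of $D_i^{-1/2}\Sigma_iD_i^{-1/2}$. It is the cross-covariance of $L^{(i)}\eta_t^{(i)}$ with its $m$ lags, so $\|K_i\|_2\le m^{1/2}$. The noise is uncorrelated with the past, so $K_i$ has the same column space as $\Pi_i$, and its nonzero singular values are at least $c_1$.

Suppose that $r_2\le r_1$. By Assumption~\ref{a3}, some unit vector $u$ in the range of $\Pi_2$ has $\|(I-\Pi_1)u\|\ge\delta_0$. We can write $u=K_2w$ with $\|w\|\le1/c_1$. Therefore
\begin{equation}\label{Kdiff}
\|K_2-K_1\|_2\ge\|(I-\Pi_1)K_2\|_2\ge c_1\delta_0 .
\end{equation}
If $r_1<r_2$, exchanging the indices gives the same bound on $\|K_2-K_1\|_2$.

Since $c_1\delta_0\le m^{1/2}$, we may assume $\Delta\le1/2$. Then $-\Delta\Sigma_1\preceq\Sigma_2-\Sigma_1\preceq\Delta\Sigma_1$. Write $A=\Sigma_{y,1}$, $B=\Sigma_{y,2}$ and $Q=A^{-1/2}B^{1/2}$. The leading diagonal block gives $-\Delta A\preceq B-A\preceq\Delta A$. Hence $\|Q\|_2\le2$ and $B-A=A^{1/2}EB^{1/2}$ with $\|E\|_2\le2\Delta$. The upper right block and \eqref{ridge} give $\|QK_2(I_m\otimes Q^\top)-K_1\|_2\le(m+2)\Delta$. With \eqref{Kdiff}, this yields
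\[
c_1\delta_0\le C(\Delta+\|Q-I\|_2).
\]
If $A=B$, we are done. In general, the formula $A^{1/2}=\pi^{-1}\int_0^\infty t^{-1/2}A(A+tI)^{-1}dt$ and the resolvent identity give
\[
Q-I=\frac1\pi\int_0^\infty(A+tI)^{-1}E\,t^{1/2}B^{1/2}(B+tI)^{-1}dt .
\]
Thus
\[
\|Q-I\|_2\le\Delta\int_0^\infty\frac{\min\{1,(\kappa_2/t)^{1/2}\}}{\kappa_1+t}\,dt\le C\Delta\log(e\kappa_2/\kappa_1).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t1}}]
Since $\nu\ge c$, both bounds are trivial if $h<3b$ or $b>\ell_0$. Otherwise we use Lemma~\ref{bisect} with $\theta_i=\Sigma_i$ and $\Omega$ the whole space. Note that $d(\Sigma_1,\Sigma_2)\ge\log(1+\|R\|_2)\ge\Delta/2$.

Every entry of $X_t$ has $L^\xi$ norm at most $2\bar c^{1/\xi}$, and $\Sigma_i\succeq\kappa_1I$. By \eqref{var}, a pure block satisfies $\E\|W(B)\|_F^2\le Cp^2/(\kappa_1^2|B|)$. If $\|W(B)\|_F<\Delta/16$, then $d\{S(B),\Sigma_i\}<\Delta/8$ and $B$ is accurate. Hence
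\[
\PP(B\text{ is inaccurate})\le C\nu/|B| .
\]
For the one-vote version we can take $e(\ell)=C\nu/\ell$. For blocks of length $b\ge C_0\nu$, the displayed probability is at most $1/100$. Lemma~\ref{vote} then allows $e(\ell)=C(e^{-c\ell/b}+\ell^{-a})$. Summing over the dyadic levels $\ell\ge\max(ch,b)$ proves both claims.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t2}}]
\emph{Construction.} Let $\rho=\delta/8$, $\pi\in(0,1)$ and $\theta\in(0,1/2]$. Take the following independent stationary processes. First, $g_{1t}$ and $g_{2t}$ are centered Gaussian AR(1) processes with unit variance and coefficient $\rho$. Second, $z_t$ is standard Gaussian white noise in $\mathbb R^{p-2}$. Third, $s_t$ is a Markov chain that equals $\pi^{-1/2}$ with probability $\pi$ and is zero otherwise. At each step it is redrawn from this law with probability $\theta$, and otherwise keeps its value. Thus
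\[
\lambda_k:=\E s_0s_k=\pi+(1-\pi)(1-\theta)^k\ge2^{-k},\qquad k\ge0 .
\]
Finally, $w_t$ is centered Gaussian with unit variance and autocovariance $-\rho^k/(\delta\lambda_k)$ at lag $k\ge1$. These autocovariances are at most $4^{-k}$ in absolute value. The associated Toeplitz matrices therefore dominate $I/3$, and $w_t$ exists.

The process $e_t=\delta^{1/2}s_tw_t$ has variance $\delta$ and autocovariance $-\rho^k$ at lag $k\ge1$. Hence $g_{jt}+e_t$ is serially uncorrelated, with variance $1+\delta$. Let $O$ be an orthogonal matrix whose first two columns $o_1,o_2$ are the normalized indicators of the first $\lfloor p/2\rfloor$ coordinates and of the others. Set
\[
y_t=\kappa^{1/2}O\times\begin{cases}(g_{1t},\ g_{2t}+e_t,\ z_t^\top)^\top,&t\le k_0,\\ (g_{1t}+e_t,\ g_{2t},\ z_t^\top)^\top,&t>k_0.\end{cases}
\]
This is a model \eqref{model} with $f_t^{(i)}=g_{it}$ and $L_1^{(i)}=o_i$. It satisfies Assumption~\ref{a3} with the stated constants. The variance along $o_1$ is multiplied by $1+\delta$ at the change, so $\Delta\ge\delta$.

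Given $M\ge2$, we use two choices of parameters:
\[
\text{(I)}\quad\pi=(\delta/M)^{\xi/(\xi-1)},\quad\theta=\tfrac12\pi^{1/a};\qquad\qquad
\text{(II)}\quad1-\pi=\tfrac12h^{-a},\quad\theta=\frac1{2h}.
\]

\emph{Moments.} Let $C_\xi$ denote constants depending only on $\xi$. In both cases,
\begin{equation}\label{mom}
\|e_t\|_{L^{2\xi}}^2\le C_\xi\delta\pi^{1/\xi-1}\le C_\xi M .
\end{equation}
The entries of $o_1$ and $o_2$ are at most $(3/p)^{1/2}$. Taking $M=p/\kappa$ gives $\|y_{jt}\|_{L^{2\xi}}\le C_\xi\kappa^{1/2}\{1+(M/p)^{1/2}\}\le C_\xi$. So Assumption~\ref{a2} holds.

\emph{Mixing.} For a Gaussian process, the strong mixing coefficient is at most the largest correlation between linear combinations of the past and of the future \citep{KR}. For each of $g_1$, $g_2$ and $w$, the covariance matrices dominate $I/3$. The cross-covariance matrix across a gap $k$ has absolute row and column sums at most $\sum_{j\ge k}4^{-j}$. The mixing coefficients of these processes are thus at most $4^{1-k}$.

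By the Markov property, the coefficient of $s_t$ is $\alpha_s(k)=\pi(1-\pi)(1-\theta)^k$. In both cases,
\[
\sum_{k\ge1}\alpha_s(k)^{1/a}\le a\{\pi(1-\pi)\}^{1/a}/\theta\le2a .
\]
The mixing coefficient of a vector of independent processes is at most the sum of their coefficients \citep[Section~5]{Br}. Hence Assumption~\ref{a1} holds, even for the joint process $(y_t,f_t^{(1)},f_t^{(2)})$ used by \citet{JHG}.

\emph{Two change points.} Build the samples with $k_0=k_-$ and $k_0=k_-+2h$ from the same underlying processes. They coincide on the event $E=\{s_t=0\text{ for }k_-<t\le k_-+2h\}$. On $E$, any estimator misses one of the two change points by at least $h$. Its larger error probability is therefore at least $\PP(E)/2$, and
\[
\PP(E)=(1-\pi)(1-\theta\pi)^{2h-1}\ge(1-\pi)e^{-4h\theta\pi}.
\]
In case (I), $\pi\le1/2$ and $\theta\pi=\delta^2/(2M^2)$. In case (II), $4h\theta\pi\le2$. So the minimax probability is at least
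\begin{equation}\label{low}
\tfrac14\max\big(e^{-2h\delta^2/M^2},\,e^{-2}h^{-a}\big)\ge\tfrac1{60}\big(e^{-2h\delta^2/M^2}+h^{-a}\big).
\end{equation}
Substituting $M=p/\kappa$ proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t3}}]
We may assume $\omega\le1$, $b\le\ell_0$ and $h\ge3b$. Write $\tau=\log T$. Then $p\le T$ and $n\le C\tau$. Replacing every $X_t$ by $\Gamma X_t\Gamma^\top$, with $\Gamma$ nonsingular, replaces $\wh A$ by $\Gamma^{-\top}\wh A\Gamma^{-1}$ and leaves $\varphi$ unchanged. It changes the standardized matrices only by orthogonal conjugation, so \eqref{weak} and Lemma~\ref{harm} remain valid. We may thus take $\Sigma_1=I$ and $\Sigma_2=I+R$. Put
\[
\mu=\|R\|_{(2n)},\qquad\Lambda=1+\|R\|_2,\qquad v=\Delta^4\omega/\tau^3,\qquad\zeta=nv^{1/2}/\Delta .
\]
Then
\begin{equation}\label{scales}
\|\Sigma_i\|_2\le\Lambda,\qquad\mu/2\le\Lambda\le2\mu/\Delta,\qquad\zeta^2\le C\Delta^2\omega/\tau,\qquad\sigma^2qn^2/T\le Cv .
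\end{equation}
Let $\Omega=\bigcap_{i,j}\Omega_{ij}$. By Lemma~\ref{harm}, $\PP(\Omega^c)\le C\sigma^2qn^5/T\le C\omega$. The matrices
\[
U_j=(G_{1j}^{-1}-I)\ind_{\Omega_{1j}},\qquad V_j=(G_{2j}-\Sigma_2)\ind_{\Omega_{2j}}
\]
satisfy the two norm conditions of Lemma~\ref{dec}, with $\beta=C$ and $\beta=C\Lambda$ respectively. We shall apply Lemma~\ref{bisect} with $\theta_i=\tr(R^{2n-1}\Sigma_i)$, for which $\theta_2-\theta_1=\mu^{2n}$. Fix a block $B$ in the core that lies in regime $i$.

\emph{Step 1: the population contrast.} Call $B$ \emph{regular} if
\[
|\tr[R^k\{S(B)-\Sigma_i\}]|<\mu^{k+1}/8\qquad\text{for }k=2n-2,\ 2n-1,\ 2n .
\]
This event depends only on the observations in $B$. For these $k$, we have $\|R^k\|_{(1)}\le q^{1/n}\mu^k\le2\mu^k$. Expanding in the eigenvectors of $R$ and using \eqref{weak}, we see that each trace has $L^2$ norm at most $C\sigma\Lambda\mu^k|B|^{-1/2}$. By \eqref{scales},
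\begin{equation}\label{reg}
\PP(B\text{ is not regular})\le C\sigma^2/(\Delta^2|B|).
\end{equation}

\emph{Step 2: decoupling the product.} Let $Z_0=S(B)^{1/2}$, and for $1\le j\le n$ define
\begin{equation}\label{rec}
Z_j'=(I+U_j)Z_{j-1},\qquad Z_j=(\Sigma_2+V_j)Z_j'-Z_{j-1}=RZ_{j-1}+\Sigma_2U_jZ_{j-1}+V_jZ_j' .
\end{equation}
On $\Omega$ we have $Z_j=F_j\cdots F_1Z_0$, so $\varphi(B)=\tr(Z_n'^{\top}Z_n)$.

Let $g\asymp T/n$ be the common length of the intervals $J_{ij}$. The matrix $Z_{j-1}$ depends only on the core and on the $J_{1l},J_{2l}$ with $l<j$. All of these lie at least $g$ time points to the right of $J_{1j}$, which determines $U_j$. The matrix $Z_j'$ depends in addition on $J_{1j}$. All of its observations lie at least $g$ time points to the left of $J_{2j}$, which determines $V_j$. So each of the two products in \eqref{rec} involves a single cut, with mixing coefficient at most $\alpha_*=C(\tau/T)^a$.

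Let $E_0$ be the whole space. Given $E_{j-1}$, apply Lemma~\ref{dec} to $(U_j,Z_{j-1}\ind_{E_{j-1}})$, and intersect the resulting event with $E_{j-1}$ to obtain $E_j'$. Then apply it to $(V_j,Z_j'\ind_{E_j'})$, and intersect with $E_j'$ to obtain $E_j$. By induction, these indicators depend only on the observations just listed for $Z_{j-1}$ and $Z_j'$, so each application is valid. Since $a>1$, we have $T\alpha_*\le C$, and
\begin{equation}\label{trunc}
\PP(E_n^c)\le\frac{2nq\alpha_*}v\le\frac{Cp\tau^4\alpha_*}{\Delta^4\omega}=\frac{C\omega}\tau\cdot\frac{T\alpha_*}{\sigma^2}\le\frac{C\omega}\tau .
\end{equation}

Put $s_j=n/j$, with $s_0=\infty$, and
\[
A_j=N_{s_j}(Z_j\ind_{E_j}),\qquad A_j'=N_{s_j}\{(Z_j-R^jZ_0)\ind_{E_j}\}.
\]
Then $A_0\le\Lambda^{1/2}$ and $A_0'=0$. Lemma~\ref{dec} and $v\le1$ give, in turn,
\begin{gather*}
N_{s_{j-1}}(U_jZ_{j-1}\ind_{E_j'})\le Cv^{1/2}A_{j-1},\qquad N_{s_{j-1}}(Z_j'\ind_{E_j'})\le CA_{j-1},\\
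N_{s_{j-1}}(V_jZ_j'\ind_{E_j})\le C\Lambda v^{1/2}A_{j-1}.
\end{gather*}
By \eqref{scales}, $\Lambda v^{1/2}\le2\mu\zeta/n$. Hence \eqref{holder} and \eqref{rec} imply
\[
A_j\le\mu(1+C\zeta/n)A_{j-1},\qquad A_j'\le\mu A_{j-1}'+C\mu(\zeta/n)A_{j-1}.
\]
As $\zeta\le C$, it follows that $A_j\le C\mu^j\Lambda^{1/2}$ and $A_j'\le C\zeta\mu^j\Lambda^{1/2}$ for all $j\le n$. Define
\[
\chi=\frac{\|Z_n-R^nZ_0\|_F}{\mu^n\Lambda^{1/2}},\qquad\chi'=\frac{\|Z_n'-R^{n-1}Z_0\|_F}{\mu^{n-1}\Lambda^{1/2}} .
\]
Because $s_n=1$, we have $\E\chi^2\ind_{E_n}\le C\zeta^2$. The same bound holds for $\chi'$, by \eqref{holder} and the identity $Z_n'-R^{n-1}Z_0=(Z_{n-1}-R^{n-1}Z_0)+U_nZ_{n-1}$. Call $B$ \emph{stable} if $\max(\chi,\chi')\le\Delta/100$. Markov's inequality, \eqref{scales} and \eqref{trunc} give
\begin{equation}\label{stab}
\PP(B\text{ is not stable})\le C\zeta^2/\Delta^2+\PP(E_n^c)\le C\omega/\tau .
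\end{equation}

\emph{Step 3: accuracy of the blocks.} Suppose that $\Omega$ occurs and that $B$ is regular and stable. For $j=n-1$ and $j=n$,
\[
\|R^jZ_0\|_F^2=\tr\{R^{2j}S(B)\}\le2\Lambda\mu^{2j}+\mu^{2j+1}/8\le3\Lambda\mu^{2j}.
\]
The Cauchy--Schwarz inequality and $\Lambda\le2\mu/\Delta$ now give
\[
|\varphi(B)-\tr\{R^{2n-1}S(B)\}|\le\Lambda\mu^{2n-1}\{\sqrt3(\chi+\chi')+\chi\chi'\}<\mu^{2n}/8 .
\]
By regularity with $k=2n-1$, we obtain $|\varphi(B)-\theta_i|<\mu^{2n}/4$. So $B$ is accurate.

For the one-vote version, \eqref{reg} and \eqref{stab} allow $e(\ell)=C\{\sigma^2/(\Delta^2\ell)+\omega/\tau\}$. Now let the blocks have length $b\ge C_0\sigma^2/\Delta^2$. If $\Omega$ occurs and one sixth of the blocks of an interval are inaccurate, then at least one twelfth are not regular or at least one twelfth are not stable. Lemma~\ref{vote} and \eqref{reg} control the first event. Markov's inequality and \eqref{stab} control the second. This allows $e(\ell)=C(e^{-c\ell/b}+\ell^{-a}+\omega/\tau)$. There are at most $C\tau$ levels, so Lemma~\ref{bisect} proves both bounds.
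\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t4}}]
By \eqref{mom}, the models in the proof of Theorem~\ref{t2} satisfy $\|u^\top\eta_t^{(i)}\|_{L^{2\xi}}^2\le C_\xi M$ for all unit $u$. Taking $M=\sigma/C_\xi\ge2$ in \eqref{low} proves the first claim.

For the second claim we use the standard second-moment method; compare the lower bounds of \citet{WYR} and \citet{EKR}. Let $p'=\lfloor p/2\rfloor\ge T$. Let $u_1,u_2$ be independent random unit vectors, supported on two disjoint sets of $p'$ coordinates, with independent symmetric entries $\pm p'^{-1/2}$. Given these, let $\wt L^{(i)}$ be orthogonal with first column $u_i$. Take independent unit-variance Gaussian AR(1) factors with coefficient $1/8$, and independent standard Gaussian noise. These models satisfy Assumptions~\ref{a1} and~\ref{a4}, and $\Delta\ge c$ by Proposition~\ref{prop}.

Let $P_k$ be the law of the sample with $k_0=k$, averaged over $u_1,u_2$. Let $P_*$ be the law of standard Gaussian white noise. A regime with loading $u$ has covariance $I+A\otimes uu^\top$, where $A$ has zero diagonal and off-diagonal entries $8^{-|s-t|}$. Thus $\|A\|_2\le2/7$. By Gaussian integration, the $P_*$-expectation of the product of the likelihood ratios for loadings $u$ and $u'$ in this regime is
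\[
\det\{I-(u^\top u')^2A^2\}^{-1/2}\le\exp\{T(u^\top u')^2/12\}.
\]
For independent draws $u,u'$, the product $u^\top u'$ is an average of $p'$ independent signs. Hence the right side has expectation at most $\{1-T/(6p')\}^{-1/2}\le(6/5)^{1/2}$. Multiplying over the two regimes gives $\chi^2(P_k,P_*)\le1/5$.

Each $P_k$ is therefore within total variation distance $1/4$ of $P_*$, so $P_{k_-}$ and $P_{k_+}$ are within $1/2$ of each other. The events $\{|\wh k-k_-|<h\}$ and $\{|\wh k-k_+|<h\}$ are disjoint. The two average error probabilities thus sum to at least $1/2$, and one of them is at least $1/4$.
\end{proof}

\end{document}
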